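# Long-Horizon Distributed MPC with Quadratic Formation Costs, Data Compression and Delays Needs No Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamically decoupled agents each solve one optimal control problem per sample, in parallel, and penalize the squared distance of their state from the compressed, delayed plans of their neighbors. General stability results for this scheme assume a small-gain condition or restrict how plans may change. We show that neither is needed when the agents have controllable linearizations and the coupling weights are fixed nonnegative scalars. Beyond a horizon determined by single-agent data, the team is exponentially input-to-state stable with respect to small compression errors. This holds for every team size, directed graph and pattern of delays and losses, however large the weights. The result covers the whole feasible set for linear agents with polytopic constraints and bounded stopping time. For smooth nonlinear agents with a terminal equality constraint, it holds on a neighborhood independent of the network. Convergence of undisturbed nonlinear agents becomes global, almost surely, when independent random delays exceed the transmitted plan length with positive probability. Examples show that short horizons can be unstable and that global convergence can fail for nonconvex agents under deterministic delays.

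## I. Introduction

Model predictive control (MPC) offers a simple way to hold a fleet in formation. At every sample, each vehicle optimizes its trajectory against the latest plans of its neighbors, applies the first input and broadcasts its new plan. The neighbors do not follow the plans they announced, so agents that are stable alone can be unstable together.

Keviczky et al. [1] obtained stability under a bound on this prediction mismatch, and Dunbar and Murray [2] enforced such a bound by a compatibility constraint. In [3], [4], each agent pays for changing its plan, with a weight that dominates the weights of its listeners. Other designs make the agents optimize in turn [5], [6], or iterate sufficiently often within each sample [7], [8]. Franco et al. [9] treated delays through input-to-state stability (ISS) and a small-gain condition. El-Ferik, Siddiqui and Lewis [10], whose setting is our starting point, added compressed plans, bounded random delays, collision potentials and weakly connected graphs. Their conclusion is practical stability (ISpS), again under a small-gain condition. Among recent results, [11] allows coupled dynamics but imposes a small-gain terminal inequality, and obtains convergence when a mismatch bound tends to zero. The unmodified scheme is shown to converge in [12] for double integrators with horizon one, an undirected graph and inactive constraints.

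This paper proves that, for quadratic full-state formation costs, the unmodified scheme is stable once the horizon is long enough, and that the required horizon does not depend on the network. The contributions are as follows.

- (a) A general criterion admits gains larger than one (Theorem 1). It gives the exact threshold for scalar integrators (Proposition 1).
- (b) Constrained linear agents with bounded stopping time are exponentially stable on the whole feasible set, uniformly in team size, topology, coupling strength and delays (Theorem 2).
- (c) The same holds locally, with disturbances and collision avoidance, for nonlinear agents with a terminal equality constraint (Theorem 3).
- (d) Without disturbances, a fixed payload per packet gives exact convergence in both cases (Corollary 1).
- (e) Independent delays that are sometimes long make the undisturbed nonlinear result global, almost surely (Theorem 4).

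The proof follows the *revisions* of the plans. Give the sample $k$ steps ahead the weight $e^{\alpha k}$. An optimizing agent then amplifies a revision by at most $1+O(\alpha^2)$, while the one sample needed to communicate it shrinks it by $e^{-\alpha}$. For small $\alpha$ the second effect wins. Time stamps ensure that a revision crosses each link at most once.

Several ingredients have precedents. Nonexpansiveness of best responses is used for static network games in [13]. Exponential decay of sensitivity along the horizon is proved in [14], [15], and is combined with the horizon shift for a single controller in [16]. The loss of order $\alpha^2$ under exponential weights is modeled on Davies' method for heat kernels [17]. Stability in a weighted norm is familiar from convective instabilities [18].

## II. Preliminaries

The Euclidean norm is $|\cdot|$. For a finitely supported sequence $y$ and $\alpha\ge0$, let
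$$\|y\|_{\alpha,t}=\Big(\sum_{k\ge t}e^{2\alpha(k-t)}|y(k)|^2\Big)^{1/2}.$$
This quantity is nondecreasing in $\alpha$, and
$$|y(t)|\le\|y\|_{\alpha,t}\le e^{-\alpha(t-s)}\|y\|_{\alpha,s},\qquad s\le t.\tag{1}$$
A team is a finite set of agents. Agent $i$ listens to agent $j$ when the weight $a_{ij}$ is positive. No symmetry or connectivity is assumed.

### A. Distributed Multi-Agent NMPC with Collision Avoidance

Let $x^i_t\in\mathbb R^n$ be the deviation of agent $i$ from its place in the formation, with
$$x^i_{t+1}=f^i(x^i_t,u^i_t)+d^i_t,\qquad z^i_t=(x^i_t,u^i_t)\in Z^i.\tag{2}$$
Write $Ez=x$, $\chi_t=\max_i|x^i_t|$ and $\bar d_t=\max_i|d^i_t|$.

**Assumption 1.** The pairs $(f^i,Z^i)$ come from a fixed finite list of models. In each model:

- $f$ is $C^2$, $f(0)=0$, and $(A,B)$ is controllable, where $F=[A\ \ B]=Df(0)$;
- $Z$ is compact and has the origin in its interior;
- $|u|\le\kappa(|x|+|f(x,u)|)$ on $Z$.

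The last condition excludes redundant inputs and implies that $B$ is injective. Fix $D\ge1$ so that each $Z$ lies between the balls of radii $1/D$ and $D$ about the origin.

Let $\hat x^{ij}_t(k)$ be the prediction of $x^j_k$ that agent $i$ holds at time $t$. Its cost is
$$
\begin{aligned}
J^i_t=\sum_{k=t}^{t+N-1}\Big[&\tfrac12z_k^TH^iz_k+\tfrac12a_{i0}|x_k|^2+\tfrac12\sum_ja_{ij}|x_k-\hat x^{ij}_t(k)|^2\\
&+\Phi^i\big(x_k,(\hat x^{ij}_t(k))_j\big)\Big]+\tfrac12x_{t+N}^TQ^i_fx_{t+N}.
\end{aligned}\tag{3}
$$

**Assumption 2.** The weights $a_{i0},a_{ij}$ are nonnegative constants with $s_i=a_{i0}+\sum_ja_{ij}>0$. Moreover, $0\preceq H^i\preceq\kappa s_iI$ and $Q^i_f\succeq0$. The collision potential $\Phi^i\ge0$ is continuous and vanishes when all its arguments have norm at most $R_0>0$. Agents whose states have norm at most $R_0$ do not collide.

Increasing any weight preserves this assumption. It allows $a_{i0}=0$ and $H^i=0$. Matrix weights $a_{ij}S$ with a common $S\succ0$, as in the simulations of [10], reduce to (3) by a change of coordinates.

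**Problem 1.** Minimize (3) subject to $x_t=x^i_t$, to $x_{k+1}=f^i(z_k)$ and $z_k\in Z^i$ for $t\le k<t+N$, and to $x_{t+N}\in X^i_f$.

Any global minimizer may be used. The *plan* $X^i_t$ is its state sequence on $t\le k<t+N$, extended by zero. Thus $X^i_t(t)=x^i_t$.

The next assumption is needed only for the global linear results. Let $\mathcal X^i$ be the set of states from which agent $i$ can satisfy its constraints forever.

**Assumption 3.** Each $f^i$ is linear, each $Z^i$ is a polytope, $\Phi^i=0$ and $d^i_t=0$. The set $X^i_f$ is a polytope with $0\in X^i_f\subseteq\mathcal X^i$. For some $N_1\ge n$, every state in $\mathcal X^i$ can be steered admissibly to the origin in $N_1$ steps.

The last property is what we call bounded stopping time. It can always be enforced by adding to $Z^i$ the polyhedral constraint that $x$ be steerable to the origin in $N_1$ steps. No Lyapunov inequality is imposed on $Q^i_f$.

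The *model data* are the list of models, $\kappa$, $R_0$ and, where relevant, $N_1$. Unless stated otherwise, $c$ denotes a constant that depends only on these data and may change from line to line.

### B. Data Compression and Delays

Fix $M\le N$. At time $s$, agent $j$ encodes the first $M$ samples of its plan and attaches the stamp $s$. The decoded sequence $\hat X^j_s$ vanishes outside $s\le k<s+M$, and on that interval
$$|\hat X^j_s(k)-X^j_s(k)|\le\xi_s.$$
The encoder is otherwise arbitrary. It may be a quantizer or, as in [10], a neural network.

Each packet is delayed by at least one sample, or is lost. Let $\sigma_{ij}(t)\in\{-1,\dots,t-1\}$ be the largest stamp that $i$ has received from $j$ by time $t$. The value $-1$ means that nothing has arrived, and $X^j_{-1}=\hat X^j_{-1}=0$. Then $\sigma_{ij}$ is nondecreasing, and $\hat x^{ij}_t=\hat X^j_{\sigma_{ij}(t)}$. Define
$$\pi_{ij}=a_{ij}/s_i,\qquad w^i_t=\sum_j\pi_{ij}\hat X^j_{\sigma_{ij}(t)},\qquad\text{so that }\sum_j\pi_{ij}\le1.\tag{4}$$
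After division by $s_i$ and removal of a constant, the stage cost becomes
$$\tfrac12z_k^TW^iz_k+\tfrac12|x_k-w^i_t(k)|^2+\Phi^i/s_i,\qquad 0\preceq W^i=H^i/s_i\preceq\kappa I.\tag{5}$$

**Algorithm 1.** At each $t\ge0$, all agents perform the following steps in parallel.

1. Decode the packet with the largest stamp from each neighbor.
2. Solve Problem 1 and apply the first input.
3. Compress the new plan and transmit it with the stamp $t$.

## III. Stability Analysis

We begin with a criterion that applies however the plans are generated. It requires gains below $e^\alpha$ and $e^\beta$, where a small-gain condition would require gains below one.

**Theorem 1.** Let $0<\alpha<\beta$, $0<g_\alpha<e^\alpha$, $0<g_\beta<e^\beta$ and $L>0$. There exist $\varepsilon,\gamma,C>0$, depending only on these five numbers, with the following property. Let $e^{-(\beta-\alpha)M}\le\varepsilon$, and put
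$$c_M=\sqrt M\,e^{\beta M},\qquad P_t=\max_i\|X^i_t\|_{\beta,t}.$$
Let $\eta_0\ge0$ and $\eta_t\ge c_M\xi_{t-1}$ for $t\ge1$. Suppose that every agent satisfies
$$\|X^i_t\|_{\beta,t}\le g_\beta\|w^i_t\|_{\beta,t}+L|x^i_t|+\eta_t\tag{6}$$
for $0\le t\le T$, and
$$\|X^i_t-X^i_{t-1}\|_{\alpha,t}\le g_\alpha\|w^i_t-w^i_{t-1}\|_{\alpha,t}+\varepsilon(P_t+P_{t-1})+\eta_t\tag{7}$$
for $1\le t\le T$. Then
$$\chi_T\le P_T\le Ce^{-\gamma T}\chi_0+C\max_{t\le T}e^{-\gamma(T-t)}\eta_t.\tag{8}$$

*Proof.* Here $c$ depends only on the five numbers. Choose $\gamma\in(0,\alpha/2)$ with
$$q=\max\{g_\alpha e^{2\gamma-\alpha},\ g_\beta e^{\gamma-\beta}\}<1.$$
Write $[y]=\max_{0\le t\le T}e^{\gamma t}y_t$. The compression model gives
$$\|\hat X^j_s\|_{\beta,s}\le P_s+\eta_{s+1},\qquad\|\hat X^j_s-X^j_s\|_{\alpha,s}\le\varepsilon P_s+\eta_{s+1}.\tag{9}$$

*Size of the plans.* For $s<t\le T$, (1) and (9) give
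$$e^{\gamma t}\|\hat X^j_s\|_{\beta,t}\le e^{\gamma-\beta}([P]+[\eta]).$$
By (4) and (6),
$$(1-q)[P]\le L[\chi]+2[\eta].\tag{10}$$
This step does not use (7). It is valid for any $\gamma\in(0,\beta)$ and $q$ with $g_\beta e^{\gamma-\beta}\le q<1$.

*Revisions.* Define
$$\rho^i_l=\|X^i_l-X^i_{l-1}\|_{\alpha,l},\qquad\hat\rho^i_l=\|\hat X^i_l-\hat X^i_{l-1}\|_{\alpha,l},\qquad V^i_t=\sum_{l=0}^te^{-2\gamma(t-l)}\rho^i_l,$$
and put $\theta=\varepsilon[P]+[\eta]$. By (9), $\hat\rho^j_s\le\rho^j_s+ce^{-\gamma s}\theta$ for $s<T$. Telescoping between consecutive stamps and using (1),
$$\|w^i_l-w^i_{l-1}\|_{\alpha,l}\le\sum_j\pi_{ij}\sum_{s=\sigma_{ij}(l-1)+1}^{\sigma_{ij}(l)}e^{-\alpha(l-s)}\hat\rho^j_s.$$
For fixed $i,j$, each $s$ occurs for at most one $l$, and then $l-s\ge1$. For such a pair,
$$e^{-2\gamma(t-l)}e^{-\alpha(l-s)}\le e^{2\gamma-\alpha}e^{-2\gamma(t-s)}.$$
Multiply (7) at time $l$ by $e^{-2\gamma(t-l)}$ and sum over $1\le l\le t$. This gives
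$$V^i_t\le e^{-2\gamma t}\rho^i_0+q\max_jV^j_t+ce^{-\gamma t}\theta.$$
Since $w^i_0=0$, (6) gives $\rho^i_0\le L\chi_0+\eta_0$. Hence $\max_iV^i_t\le ce^{-\gamma t}(\chi_0+\theta)$.

*The state.* The state is the sum of all revisions of its own sample:
$$x^i_t=\sum_{l=0}^t(X^i_l-X^i_{l-1})(t).$$
By (1), $|x^i_t|\le V^i_t$, so $[\chi]\le c(\chi_0+\varepsilon[P]+[\eta])$. Insert this in (10) and choose $\varepsilon$ small enough to absorb $[P]$. Then $[P]\le C(\chi_0+[\eta])$, which implies (8). ∎

We now verify (6) and (7) for one agent, and then draw the conclusions for the team.

### A. Individual Agents without Collision Avoidance

Fix one agent and count time from the current instant. Optimality conditions, and differences between them, will have the form
$$
\begin{aligned}
x_{k+1}&=Fz_k+r_k,\\
E^Tp_k-F^Tp_{k+1}&=G_k+\nu_k+v_k,\qquad G_k=Wz_k+E^T(x_k-w_k),
\end{aligned}\tag{11}
$$
for $0\le k<N'$. Here $p$ is the costate, $\nu$ is the constraint multiplier, and $r,v$ are remainders.

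Let $0<\alpha\le1$ and $\phi_k=e^{2\alpha k}$, so that $0\le\phi_k-\phi_{k-1}\le2\alpha\phi_k$. In this subsection and the next, $\|y\|^2=\sum_k\phi_k|y_k|^2$. The sum runs over $0\le k<N'$, except that for $p$ it includes $k=N'$. Put
$$m_k=\langle p_k,x_k\rangle,\qquad\mu_k=\langle\nu_k,z_k\rangle,\qquad\omega_k=\big(z_k^TWz_k+\tfrac12|x_k-w_k|^2\big)^{1/2}.$$
Then $|G_k|\le c\omega_k$, and
$$\langle G_k,z_k\rangle=\omega_k^2+\tfrac12|x_k|^2-\tfrac12|w_k|^2,\qquad\langle G_k,z_k\rangle\ge-\sqrt2\,\omega_k|x_k|.$$
Pairing the second line of (11) with $z_k$ gives
$$m_k-m_{k+1}=\langle G_k+v_k,z_k\rangle+\mu_k-\langle p_{k+1},r_k\rangle.\tag{12}$$
Multiplying by $\phi_k$ and summing by parts yields the energy identity
$$
\begin{aligned}
\|\omega\|^2+\tfrac12\|x\|^2-\tfrac12\|w\|^2+\sum_k\phi_k\mu_k
={}&m_0-\phi_{N'-1}m_{N'}+\sum_{k=1}^{N'-1}(\phi_k-\phi_{k-1})m_k\\
&+\sum_k\phi_k\big(\langle p_{k+1},r_k\rangle-\langle v_k,z_k\rangle\big).
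\end{aligned}\tag{13}
$$

Two further facts will be used. First, every sequence $p$ satisfies
$$|p_k|\le c\sum_{l=a}^{a+n-1}|E^Tp_l-F^Tp_{l+1}|,\qquad a\le k\le a+n.\tag{14}$$
Indeed, if the sum vanishes, then $p_l=A^Tp_{l+1}$ and $B^Tp_{l+1}=0$ throughout the window. Controllability forces $p_{a+n}=0$, and hence $p_a=\dots=p_{a+n}=0$. The sum is therefore a norm on a finite-dimensional space.

Second, suppose that for some $\Delta\ge0$,
$$\|\omega\|^2+\tfrac12\|x\|^2-\tfrac12\|w\|^2\le c_1\alpha\|\omega\|\|x\|+c_1\Delta(\|\omega\|+\|x\|+\Delta).\tag{15}$$
Young's inequality removes $\omega$ and leaves
$$(1-c_1^2\alpha^2)\|x\|^2\le\|w\|^2+2c_1\Delta\|x\|+(c_1^2+2c_1)\Delta^2.$$
If $c_1^2\alpha^2\le1/2$, it follows that
$$\|x\|\le(1+c_2\alpha^2)\|w\|+c_2\Delta,\tag{16}$$
where $c_2$ depends only on $c_1$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $K\ge0$. Suppose that (11) holds with $N'\ge K+n$, with $\mu_k\ge0$ for all $k$, and with $\nu_k=0$ for $k\ge K$. If $K>0$, suppose also that $x_0=0$ and $r=v=0$. Then (16) holds for all sufficiently small $\alpha$, with
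$$\Delta=|x_0|+e^{\alpha N'}|x_{N'}|+\|r\|+\|v\|.$$
The constant $c_2$ and the bound on $\alpha$ depend only on $K$ and the model data. If $K=0$, then also
$$\|z\|+\|p\|\le c(\|x\|+\|w\|+\Delta).$$

*Proof.* Since $B$ is injective, $|u_k|\le c(|x_k|+|x_{k+1}|+|r_k|)$. Hence $\|z\|\le c(\|x\|+\Delta)$. For $K\le k\le N'$, apply (14) with $a=\min\{k,N'-n\}\ge K$. This gives
$$\Big(\sum_{k=K}^{N'}\phi_k|p_k|^2\Big)^{1/2}\le c(\|\omega\|+\|v\|).$$
By the Cauchy–Schwarz inequality, these two estimates bound all terms on the right of (13) as required in (15), except for the terms $(\phi_k-\phi_{k-1})m_k$ with $1\le k<K$.

If such terms are present, then $m_0=0$ and $r=v=0$. So (12) gives
$$m_k=-\sum_{l<k}\big(\langle G_l,z_l\rangle+\mu_l\big)\le\sqrt2\,\|\omega\|\|x\|.$$
Their coefficients sum to at most $e^{2\alpha K}-1\le2Ke^{2K}\alpha$. Dropping the nonnegative terms $\phi_k\mu_k$ proves (15), and hence (16). The last claim follows from the same two estimates and $\|\omega\|\le c(\|z\|+\|w\|)$. ∎

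Lemma 1 needs the constraints to be inactive after $K$ steps. The next lemma makes no such assumption, and it will supply $K$. It is what makes the linear result global.

**Lemma 2.** Under Assumptions 1–3, there is $\alpha_0>0$, depending only on the model data, with the following property. Let (11) hold with $N'=N>N_1+n$ and $r=v=0$. Suppose that $x_0\in\mathcal X$, $z_k\in Z$, and $\nu_k$ belongs to the normal cone of $Z$ at $z_k$. Suppose also that $\langle p_N,x_N-b\rangle\ge0$ for some $b$ with $|b|\le\alpha_0$. Then, for $0<\alpha\le\alpha_0$,
$$\|x\|\le(1+c\alpha^2)\|w\|+c\big(|x_0|+e^{\alpha N}|b|\big).$$

*Proof.* The normal cone condition gives
$$\mu_k=\max_{z\in Z}\langle\nu_k,z\rangle\ge|\nu_k|/D.$$
There is an admissible trajectory $z^0_0,\dots,z^0_{N_1-1}$ from $x_0$ to the origin with $|z^0_k|\le c|x_0|$. For small $x_0$ this follows from controllability. For the remaining $x_0$ it follows from Assumption 3 and $|z^0_k|\le D$.

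Pair the second line of (11) with this trajectory and sum. The left side telescopes, so
$$m_0=\sum_{l<N_1}\langle G_l+\nu_l,z^0_l\rangle\le c|x_0|\|\omega\|+\sum_{l<N_1}\mu_l.$$
By (12) and $|x_0|\le\|x\|$, it follows that
$$m_k\le c\|\omega\|\|x\|+\sum_{k\le l<N_1}\mu_l.$$
Put $N_2=N_1+n$. Since $1+\sum_{k=1}^l(\phi_k-\phi_{k-1})=\phi_l$,
$$m_0+\sum_{k=1}^{N_2}(\phi_k-\phi_{k-1})m_k\le c\|\omega\|\big(|x_0|+\alpha\|x\|\big)+\sum_{l<N_1}\phi_l\mu_l.$$
The last sum cancels exactly against the corresponding terms on the left of (13).

For $N_2<k\le N$, inequality (14) with $a=k-n>N_1$ gives
$$|p_k|\le c\sum_{l=k-n}^{k-1}(\omega_l+\mu_l).$$
Also $|x_k|\le D$ for $k<N$, and $-m_N\le|p_N||b|$. The remaining terms on the right of (13) are therefore at most
$$c\|\omega\|\big(\alpha\|x\|+e^{\alpha N}|b|\big)+c(\alpha+|b|)\sum_{l\ge N_1}\phi_l\mu_l.$$
For small $\alpha_0$, the last sum is absorbed by the left of (13). Thus (15) holds with $\Delta=|x_0|+e^{\alpha N}|b|$, and (16) is the claim. ∎

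### B. Individual Nonlinear Agents with Collision Avoidance

Call the data of Problem 1 at time $t$ *$\delta$-small* if $|x^i_t|\le\delta$ and $\|\hat x^{ij}_t\|_{0,t}\le\delta$ for all neighbors $j$.

**Lemma 3.** Let Assumptions 1 and 2 hold, with $X_f=\{0\}$ and $N\ge n$. Let $\alpha,\delta>0$ be smaller than a constant determined by the model data. If the data are $\delta$-small, then Problem 1 is feasible, and every minimizer has a costate with
$$x_{k+1}=f(z_k),\qquad E^Tp_k-Df(z_k)^Tp_{k+1}=G_k,\qquad|z_k|,\,|p_k|\le c\delta.\tag{17}$$
Moreover, any two solutions of (17) on an interval of length $N'\ge n$, with references $w$ and $w'$, satisfy
$$\|x-x'\|\le(1+c\alpha^2+c\delta)\|w-w'\|+c|x_0-x'_0|+ce^{\alpha N'}|x_{N'}-x'_{N'}|.\tag{18}$$

*Proof.* By controllability and the implicit function theorem, some trajectory of size at most $c|x_0|$ reaches the origin in $n$ steps. Extended by zero, it is feasible, has zero potential, and has total cost (5) at most $c\delta^2$. Minimizers exist by compactness.

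Comparison of costs gives $|x_k|\le c\delta$ for every minimizer, and Assumption 1 then gives $|z_k|\le c\delta$. Hence each $z_k$ is interior to $Z$, and the potential vanishes near the minimizer. The Lagrange multiplier rule gives $(\lambda,p)\ne0$, with $\lambda\ge0$, such that
$$E^Tp_k-Df(z_k)^Tp_{k+1}=\lambda G_k.$$
By (14), $\max_k|p_k|\le c\delta(\lambda+\max_k|p_k|)$. For small $\delta$ this excludes $\lambda=0$. Scaling to $\lambda=1$ proves (17).

The difference of two solutions satisfies (11) with $\nu=0$. Since $f$ is $C^2$,
$$|r_k|+|v_k|\le c\delta\big(|z_k-z'_k|+|p_{k+1}-p'_{k+1}|\big).$$
Let $\Delta_0=|x_0-x'_0|+e^{\alpha N'}|x_{N'}-x'_{N'}|$. The last claim of Lemma 1 gives
$$\Delta\le\Delta_0+c\delta\big(\|x-x'\|+\|w-w'\|+\Delta\big).$$
Absorb $\Delta$ on the left, substitute into (16), and absorb $c\delta\|x-x'\|$. The result is (18). ∎

### C. Stability of the Team

The main results assert the estimate
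$$\chi_t\le P_t\le Ce^{-\gamma t}\chi_0+C\max_{0\le s<t}e^{-\gamma(t-s)}\big(c_M\xi_s+\bar d_s\big),\qquad t\ge0.\tag{19}$$
Here $P_t$ and $c_M$ are as in Theorem 1, and an empty maximum is zero. With a constant compression error, (19) is an ISpS estimate. With $\xi=\bar d=0$, it is exponential stability.

**Theorem 2 (constrained linear agents).** Under Assumptions 1–3, there exist $N_0,\beta,\gamma,C$, depending only on the model data, such that the following holds for every team, all weights and all delays and losses. If $N\ge M\ge N_0$, $x^i_0\in\mathcal X^i$ for all $i$, and $c_M\xi_t\le1$ for all $t$, then Problem 1 is always feasible and (19) holds.

*Proof.* Problem 1 is feasible on $\mathcal X^i$, and every state of a feasible trajectory lies in $\mathcal X^i$. Feasibility is therefore preserved. All constraints are polyhedral, so each minimizer satisfies (11) with $r=v=0$ and $\nu_k$ normal to $Z$. Its terminal costate is $Q_fx_N/s_i$ plus a normal to $X_f$ at $x_N$. Since $0\in X_f$, we have $\langle p_N,x_N\rangle\ge0$.

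*Uniform decay of the plans.* Apply Lemma 2 with $b=0$ and an exponent $\beta\le\alpha_0$ so small that $1+c\beta^2\le e^{\beta/2}$. This proves (6) with $g_\beta=e^{\beta/2}$, a constant $L$, and $\eta_t=c_M\xi_{t-1}$. Use (10) with $\beta/4$ in place of $\gamma$ and $q=e^{-\beta/4}$. Since $\chi_t\le D$,
$$P_t\le\bar P:=\frac{LD+2}{1-e^{-\beta/4}}\qquad\text{whenever}\quad\max_{s\le t}e^{-\beta(t-s)/4}\eta_s\le1.\tag{20}$$
The condition holds at all times. By (1) and Assumption 1, the minimizer at time $t$ satisfies
$$|z_k|\le2(1+\kappa)\bar Pe^{-\beta(k-t)},\qquad t\le k\le t+N-2.$$
Choose $K\ge1$ with $2(1+\kappa)\bar Pe^{-\beta K}<1/D$. Then $\nu_k=0$ for $t+K\le k\le t+N-2$. This $K$ depends only on the model data.

*Gain for revisions.* Subtract the optimality conditions at time $t-1$ from those at time $t$, on the steps $t\le k\le t+N-3$. The two plans agree at $k=t$, and normal cones are monotone. So Lemma 1 applies to the difference with $N'=N-2$. Choose $\alpha\le\beta/2$ in the range of that lemma, with $1+c_2\alpha^2\le e^{\alpha/2}=:g_\alpha$.

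The endpoint term in Lemma 1, and the samples $k=t+N-2$ and $k=t+N-1$ of the revision, are bounded using (1). We obtain
$$\|X^i_t-X^i_{t-1}\|_{\alpha,t}\le g_\alpha\|w^i_t-w^i_{t-1}\|_{\alpha,t}+ce^{-(\beta-\alpha)N}(P_t+P_{t-1}).\tag{21}$$
Let $\varepsilon$ be given by Theorem 1. Take $N_0>\max\{N_1,K+2\}+n$ with $\max\{c,1\}e^{-(\beta-\alpha)N_0}\le\varepsilon$. Theorem 1 now gives (19). ∎

**Theorem 3 (nonlinear agents).** Let Assumptions 1 and 2 hold, with $X^i_f=\{0\}$. There exist $N_0,\beta,\gamma,C$ and $\delta_0>0$, depending only on the model data, such that the following holds for every team, all weights and all delays and losses. If $N\ge M\ge N_0$, $\chi_0\le\delta_0$, and $c_M\xi_t+\bar d_t\le\delta_0$ for all $t$, then Problem 1 is always feasible, (19) holds, and no collision occurs at any sampling instant.

*Proof.* Fix $\beta$, and then $\delta$, so small that Lemma 3 applies and the factor in (18) obeys
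$$1+c\beta^2+c\delta\le e^{\beta/4}.$$
Put $\alpha=\beta/2$ and $g_\alpha=g_\beta=e^{\beta/4}$.

Suppose that all data are $\delta$-small up to time $T$. Comparing a minimizer with the zero solution in (18) gives (6). Comparing consecutive minimizers on $N-2$ steps gives (21) with the additional term $c\bar d_{t-1}$, since their states at time $t$ differ by $d^i_{t-1}$. Choose $N_0\ge n+2$ with $\max\{c,1\}e^{-(\beta-\alpha)N_0}\le\varepsilon$. Theorem 1, with $\eta_0=0$ and $\eta_t=c_M\xi_{t-1}+c\bar d_{t-1}$, gives (19) up to time $T$.

In particular, $P_t\le2C\delta_0$ for $t\le T$. Hence all data at time $T+1$ are $(2C+1)\delta_0$-small. Choose $\delta_0$ with $(2C+1)\delta_0\le\min\{\delta,R_0\}$. The data at time zero are then $\delta$-small, and induction proves (19) and $\chi_t\le R_0$ for all $t$. ∎

*Remark 1.* Theorem 3 gives a safety margin that does not deteriorate with team size or delay. In Theorem 2, collisions are excluded if the sets $Z^i$ confine the vehicles to separated cells. Agents that know their targets would also converge in silence. The theorems say that following the neighbors' plans, however strongly, cannot destroy this.

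#### 1) Packets of fixed length

In [10], compression limits the conclusion to practical stability. A shrinking quantizer range, as in [19], removes this limitation.

**Corollary 1.** In Theorem 2, or in Theorem 3 with $d=0$, take $M=N_0$. There is an encoder with a payload of
$$nM\big\lceil\log_2(2CD\sqrt n\,c_M)\big\rceil$$
bits per packet, not counting the stamp, under which $\chi_t\to0$ exponentially. This number depends only on the model data.

*Proof.* Let $\bar\chi=D$ in the first case and $\bar\chi=\delta_0$ in the second. At time $t$, quantize each coordinate uniformly on $[-2C\bar\chi e^{-\gamma t},\,2C\bar\chi e^{-\gamma t}]$. Without overflow, one may take $c_M\xi_t=\bar\chi e^{-\gamma t}/D$, which both theorems permit. If no overflow has occurred before time $t$, then (19) gives $P_t\le2C\bar\chi e^{-\gamma t}$. So none occurs at time $t$, and the claim follows by induction. ∎

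#### 2) Way-points learned through the network

Suppose that agent $i$ has only an estimate $b^i_t$ of its target, expressed in coordinates where the true target is $0$. It uses the terminal constraint $x_{t+N}=b^i_t$ and the cost term $\frac12a_{i0}|x_k-b^i_t|^2$. It also fills all missing samples of its neighbors' plans with $b^i_t$. If $H^i$ penalizes only velocities and inputs, this cost does not involve the true way-point.

**Corollary 2.** Let Assumptions 1–3 hold, with $N\ge M\ge N_0$ as in Theorem 2 and $x^i_0\in\mathcal X^i$. Suppose that each $b^i_t$ lies in $\mathcal X^i$ and is admissibly reachable from $0$ in $N-N_1$ steps. If $b^i_t\to0$ for all $i$ and $\xi_t\to0$, then $\chi_t\to0$.

*Proof.* Feasibility is preserved, since each agent can go to $0$ and then to $b^i_t$. Its reference differs from (4) by at most $|b^i_t|$ at each of the $N$ samples. For all large $t$, Lemma 2 therefore gives (6) with $\eta_t\to0$. Enlarging finitely many $\eta_t$ makes (6) valid at all times.

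By (20), $P_t\le\bar P$ for all large $t$. At these times the proof of (21) applies with the same $K$ and an additional term that tends to zero. After another finite enlargement of $\eta$, (7) holds at all times. Now (8) gives $\chi_t\to0$. ∎

The estimates converge, for example, when a leader's way-point is relayed along a directed spanning tree whose links deliver infinitely many packets.

#### 3) Random delays

**Theorem 4.** Let Assumptions 1 and 2 hold, with $X^i_f=\{0\}$ and $d=0$. With the constants of Theorem 3, let $N\ge M\ge N_0$ and $c_M\xi_t\le\delta_0$. Suppose that the packet delays are independent, and that each is at least $M$ with probability at least $\pi_0>0$. A loss counts as an infinite delay. Then, from every initial state at which Problem 1 is feasible for all agents, almost surely
$$\limsup_{t\to\infty}\chi_t\le Cc_M\limsup_{t\to\infty}\xi_t.$$

*Proof.* Appending a zero step to the previous solution preserves feasibility.

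Suppose that all packets stamped in $[t_0,t_1)$ have delay at least $M$. Then, at every time $t\ge t_0+M$, each available packet stamped before $t_1$ decodes to zero on $[t,\infty)$. During $[t_0+M,t_1]$, every agent therefore solves a time-invariant problem with zero references.

Let $U$ be the value function of that problem for the cost (5). It is bounded on the feasible set by compactness, and
$$U(x_{t+1})\le U(x_t)-\tfrac12|x_t|^2,\qquad U(x)\ge\tfrac12|x|^2.$$
Also $U(x)\le c|x|^2$ near the origin, as in Lemma 3. Thus the state enters any given small ball within a bounded time, after which $U$ stays small. There is consequently a $T_1$, depending on the team and $N$ but not on the state, such that $t_1-t_0\ge T_1$ implies $\chi_{t_1}\le\delta_0$.

From $t_1$ on, the closed loop coincides with Algorithm 1 started at $t_1$. Theorem 3 gives the claimed bound, whatever the later delays.

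Finally, divide time into disjoint windows of length $T_1$. In a team with $\ell$ links, the windows have the required property independently, each with probability at least $\pi_0^{\ell T_1}$. Almost surely one of them has it. ∎

Theorem 4 allows nonconvex constraints and potentials, so it excludes deadlock and livelock when $\xi_t\to0$. It does not guarantee separation during the transient, and its waiting time may be very long for a large team.

## IV. Examples

### A. An Exact Threshold Above Gain One

Consider unconstrained, undisturbed integrators $x^+=x+u$ with $X_f=\{0\}$ and stage cost
$$\tfrac R2u^2+\tfrac12(x-gw)^2,\qquad R,g>0.$$
The steady-state gain from $w$ to $x$ is $g$.

**Proposition 1.** If $g<1+\frac1{4R}$, then (19) holds for all sufficiently large $M$ and all $N\ge M$, uniformly over graphs and delays. If $g>1+\frac1{4R}$, then two agents that exchange exact plans with unit delay and $\pi_{12}=\pi_{21}=1$ are unstable for all sufficiently large $N=M$.

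*Proof.* At interior samples, optimality reads
$$(1+2R)x_k-Rx_{k-1}-Rx_{k+1}=gw_k.$$
Apply the triangle inequality in the weighted norm to a plan, or to the difference of two plans. Up to endpoint terms as in (18), the gain is at most
$$g_\alpha=\frac{g}{1+2R-2R\cosh\alpha},$$
whenever the denominator is positive. At $e^\alpha=1+\frac1{2R}$ we have $g_\alpha e^{-\alpha}=g/(1+\frac1{4R})$. In the first case this is less than one, and remains so for a slightly larger exponent $\beta$. Hence (6) and (21) hold, and Theorem 1 applies.

In the second case, start both agents at the same positive state. Let $y^t$ collect their common planned states at times $t+1,\dots,t+N-1$. Then
$$\mathsf Ty^t=Rx_te_1+g\mathsf Sy^{t-1},\qquad y^{-1}=0.$$
Here $\mathsf T$ is the tridiagonal matrix of the optimality equation, and $(\mathsf Sy)_k=y_{k+1}$ with $y_N=0$. The matrix $\mathsf T^{-1}$ is entrywise positive. Hence $y^0>0$ and $y^t\ge g\mathsf T^{-1}\mathsf Sy^{t-1}$.

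Direct substitution shows that $g\mathsf T^{-1}\mathsf S$ has the eigenvalue and positive eigenvector
$$\lambda=\frac{4Rg\cos^2(\pi/N)}{(1+2R)^2-4R^2\cos^2(\pi/N)},\qquad y_k=\Big(\frac{\lambda R}{\lambda R+g}\Big)^{k/2}\sin\frac{\pi k}N.$$
Thus $x_{t+1}=y^t_1$ is at least a positive multiple of $\lambda^t$. As $N\to\infty$, $\lambda\to4Rg/(1+4R)>1$. ∎

### B. A Short Horizon Can Be Unstable

Take two shift registers with states $x_t=(u_{t-1},\dots,u_{t-4})$ and unit box constraints. Use the stage cost
$$\tfrac12(|x|^2+u^2)+\tfrac12(x-\hat x)^TS(x-\hat x),\qquad S=I+10hh^T,\quad h=(1,1,-1,-1)^T.$$
Let $X_f=\{0\}$, $N=M=5$ and $\xi=0$, and let every delay equal two. Assumptions 1–3 hold after a change of coordinates.

The terminal constraint leaves only $u_t$ free. The sums $\sum_mS_{m,m+l}$ equal $44,10,-20,-10$ for $l=0,1,2,3$. Near the origin, optimality for $t\ge2$ therefore gives
$$49u^i_t+10u^i_{t-1}-20(u^i_{t-2}-u^j_{t-2})-10(u^i_{t-3}-u^j_{t-3})=0.$$
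The difference $u^1-u^2$ has characteristic polynomial $49\lambda^3+10\lambda^2-40\lambda-20$. Its value at $1$ is $-1$, so it has a real root larger than one.

For $t=0,1$ the neighbor terms are absent, and the recursion acts invertibly on triples of consecutive inputs. The growing mode is therefore excited from arbitrarily small initial states. Each agent alone is stable, by the value function argument in Theorem 4. So the lower bound on the horizon cannot be dropped.

### C. Nonconvex Agents Can Cycle Forever

Take two scalar agents $x^+=u$ with
$$Z=[-\tfrac12,\tfrac12]^2\cup\pm\{(5,1),(1,-1),(1,4),(4,3),(3,2),(2,0)\}.$$
This models two routes around an obstacle, with the option of switching at $\pm1$. Let $a_{12}=a_{21}=1$, let all other costs vanish, and let $X_f=\{0\}$. Use exact plans, unit delays and any $N=M\ge5$. Assumptions 1 and 2 hold.

From $x^1_0=5$ and $x^2_0=-5$, both agents first plan the direct route. At $t=1$, agent 1 is at $1$, and its reference for the following samples is $(-4,-3,-2,0,\dots)$. Its total squared mismatch over these samples is:

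- $64+36+16=116$ if it continues;
- $9+1+1+4=15$ if it switches once;
- at least $9+16=25$ if it switches more often.

It therefore plans to switch once, and so does agent 2. At $t=2$ the same situation recurs with signs reversed. Hence $|x^i_t|=1$ for all $t\ge1$, however long the horizon. Theorem 3 thus cannot be made global for all deterministic delays. Under the hypotheses of Theorem 4, the same team converges almost surely.

## V. Conclusion

For quadratic full-state formation costs with fixed scalar weights, a sufficiently long horizon makes parallel exchange of time-stamped plans stable without a small-gain condition. The horizon, decay rate and packet payload can be chosen from single-agent data. The guarantee is global for constrained linear agents with bounded stopping time. For nonlinear agents it is local, and suitable random delays give almost sure global convergence. We have not optimized the constants, and the resulting $N_0$ may be conservative. Time-varying weights, unrelated matrix weights, coupled dynamics and guaranteed separation along crossing paths are not covered.
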